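# Limits of nonparametric estimation for the ruin probability in a Lévy risk model observed at low frequency with unknown gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the ruin probability from $n$ increments of a spectrally negative Lévy risk process when the sampling intervals are unrecorded and only known to have lengths in $[1,1+\eta]$, $\eta\le1$. The volatility is $\sigma\le 1$, the drift and the fourth moment of the Lévy measure are bounded by a sufficiently large constant, and the net profit is bounded away from zero. For every $n$, the minimax mean integrated squared error is at least a constant times $\eta^7/(\eta+\sigma^2)^4$. A minimum distance estimator attains this order up to an additive term $O((\log n)^{-1/2})$. Thus the error that no amount of data can remove has exact order $\eta^3$ without diffusion and $\eta^7$ for fixed $\sigma>0$. The lower bound comes from pairs of risk models whose observations have exactly the same law.

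*Keywords:* Lévy risk model, Ruin probability, Operational time, Identifiability, Minimax lower bound.

## 1. Introduction

The ruin probability of an insurance portfolio usually has to be estimated from data. See, for example, Frees (1986), Hipp (1989) and Politis (2003) for the classical model, and Zhang and Yang (2013) for a Lévy model observed at high frequency. Zhang and Yang (2014) considered book data recorded at a fixed interval $\Delta$. Their bounds on the mean integrated squared error are $n^{-1/4}$ for compound Poisson models and $(\log n)^{-1/2}$ in the presence of diffusion.

Apart from a truncation level, their estimator does not involve $\Delta$. Neither does the ruin probability, which is invariant under continuous increasing changes of time. This suggests that their theorem might hold without equal spacing. Such an improvement would be useful. When the volume of business fluctuates, the surplus is a Lévy process only in operational time, and equal calendar periods become unequal and unknown gaps. We determine how far this improvement is possible.

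Let the surplus be $u+X_t$, where $X$ is a Lévy process with Laplace exponent

$$\kappa(\theta)=\log \mathbb Ee^{\theta X_1}=c\theta+\frac{\sigma^2}{2}\theta^2-\int_0^\infty(1-e^{-\theta x})\,\nu(dx),\qquad \operatorname{Re}\theta\ge0 .$$

Put $\mu_k=\int x^k\nu(dx)$, $m=c-\mu_1$ and $\psi(u)=\mathbb P(\inf_tX_t<-u)$. For a constant $L\ge2$, let $\mathcal X$ be the class of models with

$$c\le L,\qquad m\ge 1/L,\qquad \mu_4\le L,\qquad \sigma\le1,$$

and let $\mathcal X_\sigma$ be the subclass with volatility $\sigma$. These are uniform versions of the net profit and moment conditions of Zhang and Yang (2014).

We observe the increments $Z_1,\dots,Z_n$ of $X$ over consecutive intervals of unknown lengths $\tau_1,\dots,\tau_n\in[1,1+\eta]$. Random gaps independent of $X$ are covered by conditioning. With $\|\cdot\|$ the norm of $L^2(0,\infty)$, define

$$\mathcal R_n(\eta,\sigma)=\inf_{\widehat\psi}\ \sup_{X\in\mathcal X_\sigma}\ \sup_{\tau\in[1,1+\eta]^n}\mathbb E\|\widehat\psi-\psi\|^2,\qquad \varepsilon(\eta,\sigma)=\frac{\eta^7}{(\eta+\sigma^2)^4},$$

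where $\varepsilon(0,0)=0$. We prove that, if $L$ exceeds an absolute constant, then for all $\eta,\sigma\in[0,1]$ and $n\ge2$,

$$C^{-1}\varepsilon(\eta,\sigma)\le \mathcal R_n(\eta,\sigma)\le C\left(\varepsilon(\eta,\sigma)+(\log n)^{-1/2}\right),\tag{1.1}$$

where $C$ depends only on $L$.

So no estimator is uniformly consistent for a fixed $\eta>0$. Diffusion, which gives the slow rate under equal spacing, lowers the irreducible error from $\eta^3$ to $\eta^7$. Ignoring the irregularity loses most of this gain: for $\sigma>0$, the formula of Zhang and Yang (2014), applied to the exact law of the increments, can have squared error of order $\eta^{7/2}$.

The closest earlier work concerns identifiability. Klonecki (1970) showed that a mixed compound Poisson law on the integers determines its jump and mixing distributions if the former has finite support and the latter has an entire characteristic function, and that this can fail otherwise. Belomestny (2011, Section 2.3) noted that a one-dimensional time-changed Lévy process is not identifiable in general. His example uses subordination, which makes the gaps unbounded. For Brownian motion with drift, the ratio $c/\sigma^2$, and hence $\psi$, can be estimated under an unknown gap distribution; see Belomestny and Panov (2017). Belomestny and Schoenmakers (2014) estimate the gap distribution when the process is known, and Kappus (2015) treats irregular but known sampling times. We know of no earlier bound on the size of the unidentified part when both the process and the gaps are unknown.

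Section 2 constructs the estimator. Section 3 proves the upper bound in (1.1), and Section 4 the lower bound. Standard facts from complex analysis are stated in Appendix A.

## 2. The estimator

We write $\mathcal Lf(\theta)=\int e^{-\theta x}f(x)dx$, similarly for measures, and $v=\sigma^2$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$. In Section 4 they are absolute.

### 2.1. Laplace transforms of $\psi$ and of the gaps

The Pollaczek–Khinchine formula (Huzak et al. (2004); formula (2.3) of Zhang and Yang (2014)) reads

$$\mathcal L\psi(\theta)=\frac1\theta-\frac m{\kappa(\theta)}.\tag{2.1}$$

The function $w(x)=\int(y-x)_+\nu(dy)$, $x>0$, is bounded and has integral $\mu_2/2\le L$. It satisfies

$$\kappa(\theta)=m\theta+\theta^2\big(v/2+\mathcal Lw(\theta)\big).\tag{2.2}$$

**Lemma 1.** *Let $X\in\mathcal X$. On the closed right half-plane the following hold.*

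(1) *$|\kappa(\theta)|\asymp|\theta|(1+v|\theta|)$, $|\kappa(\theta)-v\theta^2/2|\le2L|\theta|$, $|\kappa''(\theta)|\lesssim1$ and $|\mathcal L\psi(\theta)|\lesssim1/(1\vee|\theta|)$.*

(2) *$m\le\operatorname{Re}\kappa'(\theta)\le2L+\operatorname{Re}\theta$ and $|\kappa(\theta)-\kappa(\theta')|\ge m|\theta-\theta'|$.*

(3) *$\kappa$ is a homeomorphism onto a set $\Omega=\{x+iy:x\ge\gamma(y)\}$, where $\gamma\le0$ is continuous and $\partial\Omega=\kappa(i\mathbb R)$.*

**Proof.** We have

$$\frac{\kappa(\theta)}\theta=c+\frac{v\theta}2-\int_0^\infty e^{-\theta x}\nu(x,\infty)dx,\qquad \kappa'(\theta)=c+v\theta-\int_0^\infty xe^{-\theta x}\nu(dx).$$

Both integrals have modulus at most $\mu_1$, so both left sides have real part at least $m$. With (2.1), (2.2) and $|\kappa''|\le v+\mu_2$, this gives (1) and the bounds on $\operatorname{Re}\kappa'$. Integrating $\kappa'$ along a segment completes (2).

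Since $\operatorname{Im}\kappa(is)$ has derivative at least $m$ and $\operatorname{Re}\kappa(is)\le0$, the curve $\kappa(i\mathbb R)$ is a graph $x=\gamma(y)\le0$. The map $\kappa$ is injective and proper. It therefore sends the open half-plane onto a component of the complement of this curve, namely the one containing $(0,\infty)$. $\square$

For a probability measure $\lambda$ on $[1,2]$, put $M_\lambda(q)=\int e^{qt}\lambda(dt)$. If $\tau$ has law $\lambda$ and is independent of $X$, then $\mathbb Ee^{\theta X_\tau}=M_\lambda(\kappa(\theta))$. The point of the next lemma is that the bounds in (2) and (3) do not depend on $\operatorname{Re}q$.

**Lemma 2.** *Let $\lambda$ be supported on $[1,1+\eta]$, $0<\eta\le1$, and let $M=M_\lambda$.*

(1) *On the strip $|\operatorname{Im}q|\le1/\eta$ we have $|M(q)|\ge M(\operatorname{Re}q)/2$, and $K=\log M$ is analytic with $|K'-1|\le2\eta$.*

(2) *$M$ has $O(\eta y)$ zeros in the strip $|\operatorname{Im}q|\le y$.*

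(3) *Suppose that $M\ne0$ on an arc along which $\operatorname{Im}q$ increases strictly from $0$ to $y$. Then the increment of $\arg M$ along the arc is $y+O(\eta y)$.*

(4) *If $y\ge1$, $|\operatorname{Im}q|\le y$, and $q$ is at distance at least $d\in(0,1/2]$ from the zeros of $M$, then $\log|M(q)|\ge-2|q|-Cy\log(y/d)$.*

**Proof.** (1) Put $B(q)=e^{-q}M(q)$. On the strip, $\operatorname{Re}B(q)\ge B(\operatorname{Re}q)\cos1$ and $|B'(q)|\le\eta B(\operatorname{Re}q)$.

(2) On the real line $K$ is convex and $1\le K'\le1+\eta$. For $j\in\mathbb Z$ let $F_j(z)=M(jy+z)e^{-K(jy)-K'(jy)z}$. Then $F_j(0)=1$ and

$$\log|F_j(z)|\le4y\big(K'(jy+4y)-K'(jy-4y)\big),\qquad|z|\le4y.$$

These bounds sum over $j$ to at most $32\eta y$. The discs $|q-jy|\le2y$ cover the strip, so Jensen's bound gives (2).

(3) If $\eta y\le1$, use (1). Otherwise let $x+iy$ be the endpoint, and close the arc by the vertical segment down to $x$ and a real segment. After an arbitrarily small horizontal move of the endpoint, $M$ has no zero on this contour. Its winding numbers are $0$ or $\pm1$, and vanish outside the strip $|\operatorname{Im}q|\le y$. By (2) and the argument principle, it suffices to treat the vertical segment.

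For this we use Backlund's classical argument. The function $t\mapsto e^{-it}M(x+it)/M(x)$ is the characteristic function of a law on $[0,\eta]$. Its real part extends to an entire function that equals $1$ at $0$ and is bounded by $e^{\eta|t|}$. This real part has $O(\eta y)$ zeros in $[0,y]$, and between consecutive zeros the argument changes by at most $\pi$.

(4) Let $x=\operatorname{Re}q$ and $F(z)=M(x+z)/M(x)$. Then $|F|\le e^{8y}$ for $|z|\le4y$, so $F$ has $O(y)$ zeros in $|z|<2y$. Divide $F$ by the corresponding Blaschke product of that disc. By Harnack's inequality the quotient has modulus at least $e^{-16y}$ for $|z|\le y$. Each Blaschke factor has modulus at least $d/(3y)$ at $q-x$, and $M(x)\ge e^{-2|q|}$. $\square$

### 2.2. Constructing an estimator

We use minimum distance estimation, as Neumann and Reiß (2009) did for equal gaps, and we fit the gap distribution as well. Let $|\cdot|_S$ be the supremum norm on the rectangle $Q_S=[0,S]+i[-S,S]$. Put

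$$\widehat G(\theta)=\frac1n\sum_{k=1}^ne^{\theta Z_k},\qquad S_n=\delta\sqrt{\log n},$$

where $\delta>0$ is a small constant depending only on $L$. For $\lambda$ on $[1,2]$ let $\operatorname{sp}(\lambda)=\max\operatorname{supp}\lambda-1$. Choose a model in $\mathcal X$ and a law $\lambda$ that minimize

$$\operatorname{sp}(\lambda)+n^{1/4}\,\big|\widehat G-M_\lambda\circ\kappa\big|_{S_n}\tag{2.3}$$

to within $1/n$. Let $\widehat\psi$ be the ruin probability of that model.

The pairs $(\operatorname{sp}(\lambda),M_\lambda\circ\kappa)$ lie in the separable space $\mathbb R\times C(Q_{S_n})$, so the choice can be made measurably from a countable set. The estimator uses neither $\eta$ nor $\sigma$.

## 3. Conditions and convergence rates

We compare two models that generate nearly the same data. Subscripts $1$ and $2$ refer to the two models, and $G_j=M_j\circ\kappa_j$. The constants $\eta_0$ (small) and $A$ (large) depend only on $L$.

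**Condition C.** Both models belong to $\mathcal X$, both gap laws are supported on $[1,1+\eta]$, and

$$0<\eta\le\eta_0,\qquad S\ge1/\eta,\qquad|G_1-G_2|_S\le e^{-AS^2}.$$

**Lemma 3.** *Under Condition C we have $|m_1-m_2|\lesssim\eta$, $|v_1-v_2|\lesssim\eta v_1+1/S$ and*

$$|\operatorname{Im}(\kappa_1-\kappa_2)(is)|\lesssim\eta|s|,\qquad|s|\le S.\tag{3.1}$$

**Proof.** For $0\le\alpha\le1/S$ let $I_\alpha=\alpha+i[0,S]$. On $I_\alpha$ we have $|\kappa_j|\lesssim S^2$, and $\operatorname{Im}\kappa_j$ increases from $0$ at a rate between $1/L$ and $3L$.

By Lemma 2(2), $O(S)$ zeros of $M_1$ lie within distance $1$ of the arcs $\kappa_1(I_\alpha)$. By Lemma 1(2), a given zero is within $S^{-3}$ of $\kappa_1(I_\alpha)$ only for $\alpha$ in a set of diameter at most $2LS^{-3}$. As $S\ge1/\eta_0$ is large, some $\alpha$ avoids all these sets. For this $\alpha$, Lemma 2(4) gives $|G_1|\ge e^{-CS^2}$ on $I_\alpha$. If $A\ge C+1$, then $|G_2/G_1-1|\le e^{-S^2}$ there. Applying Lemma 2(3) to both models, we obtain

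$$|\operatorname{Im}(\kappa_1-\kappa_2)(\alpha+is)|\lesssim\eta s+e^{-S^2},\qquad0\le s\le S.$$

Since $\operatorname{Im}\kappa_j(\alpha+is)=\int_0^s\operatorname{Re}\kappa_j'(\alpha+it)dt$, replacing $\alpha$ by $0$ costs $O(\alpha s)=O(\eta s)$. This proves (3.1) for $1/S\le|s|\le S$. Now $\operatorname{Im}\kappa_j(is)=m_js+O(s^2)$. Taking $s=1/S$ gives $|m_1-m_2|\lesssim\eta$, and (3.1) follows for $|s|\le1/S$ too.

Finally, $0\le\kappa_j(S)\le\log G_j(S)\le(1+\eta)\kappa_j(S)$ and $|\log G_1(S)-\log G_2(S)|\le1$. Hence $|\kappa_1(S)-\kappa_2(S)|\le\eta\kappa_1(S)+1$. The bound on $v_1-v_2$ follows from $\kappa_j(S)=v_jS^2/2+O(S)$. $\square$

From now on write $v=v_1$, let $\Omega$ be the range of $\kappa_1$, and put

$$P=1+\frac v\eta,\qquad V=1+\frac1{\eta^2S},\qquad a=\begin{cases}v_2/v,&v>\eta,\\1,&v\le\eta.\end{cases}$$

Lemma 3 gives $|a-1|\lesssim\eta V\le2$.

The next lemma explains the effect of diffusion. The function $\kappa_2\circ\kappa_1^{-1}$ is defined on $\Omega$, and $K_2^{-1}\circ K_1$ is defined on a horizontal strip. Diffusion confines the complement of $\Omega$ to a parabola, so these two sets together cover a disc much wider than the strip.

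**Lemma 4.** *Assume Condition C. Let $R=\delta_1P/\eta$, where $\delta_1>0$ is small enough in terms of $L$. There is an analytic function $g$ on $U=\{|q|<R\}$ such that*

$$\kappa_2(\theta)=g(\kappa_1(\theta))+O(e^{-S})\quad\text{whenever }\kappa_1(\theta)\in U,$$

*$|g'(0)-a|\lesssim V/R$, and $|g''(q)|\lesssim V/R^2$ for $|q|\le R/2$.*

**Proof.** By Lemma 1(1), we can choose $\delta_1\le1/8$ so that $\kappa_1(\theta)\in U$ implies $|\theta|\le1/(8L\eta)$. Note that $R\le S^2$. If $x+iy\in U$ and $x\le\gamma(y)$, then $\gamma(y)+iy=\kappa_1(is)$ is in $U$, and so $|y|\le2L|s|\le1/(4\eta)$. Thus

$$U\setminus\operatorname{int}\Omega\subset\{|\operatorname{Im}q|\le1/(4\eta)\}.\tag{3.2}$$

By Lemma 2(1), $K_2$ is injective on $|\operatorname{Im}q|\le1/\eta$. Its image contains every $z$ with $|\operatorname{Im}z|\le1/\eta-2$, because $p\mapsto z+p-K_2(p)$ is then a contraction of the strip into itself. Hence $g_0=K_2^{-1}\circ K_1$ is analytic on $\Pi=\{|\operatorname{Im}q|<1/(2\eta)\}$, real on the real line, and $g_0'=1+O(\eta)$. Let $g_1=\kappa_2\circ\kappa_1^{-1}$ on $\Omega$.

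On $U\cap\Pi\cap\Omega$ we have $|M_1|\ge e^{-2S^2}/2$. For $A\ge4$ it follows that $M_2(g_1)=M_1\cdot(1+r)$ there, with $|r|\le e^{-S^2}$ and $r(0)=0$. The continuous function $p=K_2^{-1}(K_1+\log(1+r))$ satisfies $M_2(p)=M_2(g_1)$ and $M_2'(p)\ne0$. So the set $\{p=g_1\}$ is relatively open and closed, and it contains $0$. The set $U\cap\Pi\cap\Omega$ is connected, since each of its points can be moved horizontally to the imaginary axis within it. Therefore $g_1=p$, and $|g_1-g_0|\lesssim e^{-S^2}$ on this set.

Let $\chi$ be a smooth function of $\operatorname{Im}q$, with values in $[0,1]$ and derivative bounded by $1$, equal to $1$ for $|\operatorname{Im}q|\le0.3/\eta$ and to $0$ for $|\operatorname{Im}q|\ge0.4/\eta$. By (3.2), $\tilde g=\chi g_0+(1-\chi)g_1$ is smooth on $U$, and $|\bar\partial\tilde g|\lesssim e^{-S^2}$. Subtracting the Cauchy transform of $\bar\partial\tilde g$ gives an analytic function $g$ on $U$. It is within $O(e^{-S})$ of $g_0$ on $U\cap\Pi$, and of $g_1$ on $U\cap\Omega$.

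We claim that

$$|\operatorname{Im}(g(q)-aq)|\lesssim V,\qquad q\in U.\tag{3.3}$$

On $U\cap\Pi$ this follows from $|g_0'-a|\lesssim\eta V$. If $v\le\eta$, then $U\subset\Pi$ and the claim is proved.

Let $v>\eta$ and $u=\operatorname{Im}(\kappa_2-a\kappa_1)$. The quadratic terms cancel, so $u(\theta)=O(|\theta|)$. Also $u$ vanishes on $[0,\infty)$, and $|u(is)|\lesssim\eta Vs$ for $0\le s\le S$ by (3.1). The Phragmén–Lindelöf principle in the first quadrant gives

$$|u(\theta)|\lesssim\eta V\operatorname{Im}\theta+\operatorname{Im}\sqrt{\theta^2+S^2/2},$$

because the last term is nonnegative, and is at least $s/\sqrt2$ at $\theta=is$, $s\ge S$. For $|\theta|\le1/(8L\eta)$ the right side is $O(V+|\theta|^2/S)=O(V)$. The fourth quadrant follows by symmetry, so (3.3) holds on $U\cap\Omega$ as well.

The bounds on $g'$ and $g''$ follow from (3.3) and the interior derivative estimates for harmonic functions. $\square$

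**Proposition 1.** *Under Condition C, $\|\psi_1-\psi_2\|^2\lesssim\varepsilon(\eta,\sigma_1)+1/S$.*

**Proof.** Let $b=m_2/m_1=1+O(\eta)$, $d=v_2-bv$ and $w=w_2-bw_1$. By (2.2),

$$H(s):=\frac{\kappa_2(is)-b\kappa_1(is)}{(is)^2}=\frac d2+\mathcal Lw(is),$$

and $H$ is bounded. Lemma 3 gives $1+v|s|\lesssim1+v_2|s|$ for $|s|\le S$. Hence, by (2.1) and Lemma 1,

$$D(s):=|\mathcal L\psi_2(is)-\mathcal L\psi_1(is)|=\frac{m_1s^2|H(s)|}{|\kappa_1(is)\kappa_2(is)|}\lesssim\frac{|H(s)|}{(1+v|s|)^2},\qquad|s|\le S.\tag{3.4}$$

By Plancherel's theorem we must bound $\int_0^\infty D^2$. By Lemma 1(1), the ranges $s\le e^{-S/4}$ and $s\ge S$ contribute $O(1/S)$. Put $E=\eta^3+1/S$, so that $V^2\eta^3\le2E$. Since $\eta^3/P^4=\varepsilon(\eta,\sigma_1)$, it suffices to show that the remaining range contributes $O(E/P^4)$.

First we treat low frequencies. Let $s_1=\delta_2/\eta$, with $\delta_2\le1$ so small that $|\kappa_1(is)|\le R/2$ for $0\le s\le s_1$. Lemma 4 gives $g(0)=O(e^{-S})$ and, in this range,

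$$\kappa_2(is)=g'(0)\kappa_1(is)+O\big(VR^{-2}|\kappa_1(is)|^2+e^{-S}\big).$$

Here $V/R\lesssim1$. Taking $s=e^{-S/2}$ shows that $g'(0)=b+O(e^{-S/2})$. As $e^{-S/4}\lesssim R^{-2}$, we obtain

$$|H(s)|\lesssim V\eta^2P^{-2}(1+vs)^2\le V\eta^2,\qquad e^{-S/4}\le s\le s_1.\tag{3.5}$$

By (3.4), this range contributes $O(V^2\eta^3/P^4)=O(E/P^4)$.

Next we treat $s_1\le s\le S$. There $|\operatorname{Im}H(s)|\lesssim\eta/s$ by (3.1), while $|\operatorname{Im}H(s)|\lesssim1/s$ for all $s>0$. Since $w$ is real and vanishes on the negative half-line, its even and odd parts have equal $L^2$ norms. With (3.5) this gives

$$\int_0^\infty|\mathcal Lw(is)|^2ds=2\int_0^\infty|\operatorname{Im}H(s)|^2ds\lesssim e^{-S/4}+V^2\eta^3+\frac{\eta^2}{s_1}+\frac1S\lesssim E.$$

As $1+vs\gtrsim P$ for $s\ge s_1$, the term $\mathcal Lw$ contributes $O(E/P^4)$ through (3.4).

It remains to bound $J=d^2\int_{s_1}^S(1+vs)^{-4}ds$. If $v>\eta$, then Lemma 4 gives $|d|=v|a-b|\lesssim V\eta^2$. The integral is $O(\eta^{-1}P^{-4})$, so $J\lesssim E/P^4$. If $v\le\eta$, then $P\le2$, and Lemma 3 gives $|d|\lesssim\eta v+1/S$. The integral is at most $\min(S,1/v)$, so $J\lesssim\eta^2v+1/S\le E$. $\square$

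We can now prove the upper bound.

**Theorem 1.** *For all $X\in\mathcal X$, $\eta\in[0,1]$, $n\ge2$ and $\tau\in[1,1+\eta]^n$, the estimator of Section 2.2 satisfies*

$$\mathbb E\|\widehat\psi-\psi\|^2\lesssim\varepsilon(\eta,\sigma)+(\log n)^{-1/2}.$$

**Proof.** By Lemma 1(1), $\|\psi\|\lesssim1$ on $\mathcal X$. We may therefore assume that $n$ is large and $\eta\le\eta_0/2$. Write $S=S_n$ and let $\lambda_n$ be the empirical law of the gaps. Then $F=\widehat G-M_{\lambda_n}\circ\kappa$ is an average of independent centered functions, and

$$F(x+iy)=\int_0^xF'(t)dt+i\int_0^yF'(it)dt+i\int_0^x\!\!\int_0^yF''(t+it')\,dt'dt.$$

On $Q_S$, both $\mathbb E|F'|^2$ and $\mathbb E|F''|^2$ are at most

$$Cn^{-1}\max_k\mathbb E\big(1+Z_k^4+e^{3SZ_k}\big)\le n^{-1}e^{C'S^2}.$$

For small $\delta$, Minkowski's inequality gives $\mathbb E|F|_S^2\le n^{-7/8}$. We also take $\delta$ so small that $A\delta^2\le1/8$.

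Outside an event of probability at most $n^{-1/8}$ we have $|F|_S\le n^{-3/8}$. The selected pair then has criterion (2.3) at most $\eta+2n^{-1/8}\le\eta':=\eta+1/S$. So its gap law is supported on $[1,1+\eta']$, and its transform is within $2n^{-1/4}\le e^{-AS^2}$ of $M_{\lambda_n}\circ\kappa$ on $Q_S$. Condition C holds with $\eta'$ in place of $\eta$. Since $\varepsilon(\eta',\sigma)\lesssim\varepsilon(\eta,\sigma)+S^{-3}$, Proposition 1 completes the proof. $\square$

For comparison, consider the formula of Zhang and Yang (2014) with no sampling error and no cut-offs. It defines the function $\psi^\circ$ whose two-sided Laplace transform on the imaginary axis is $1/\theta-\mathbb EZ/\operatorname{Log}\mathbb Ee^{\theta Z}$, where $\operatorname{Log}$ is the distinguished logarithm.

**Proposition 2.** *Fix $X\in\mathcal X$ with $\sigma>0$. Let the gaps be independent and equal to $1$ or $1+\eta$ with probability $1/2$ each. Then $\eta^{-7/2}\|\psi^\circ-\psi\|^2$ has a finite positive limit as $\eta\to0$.*

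**Proof.** Let $\Lambda(z)=\log((1+e^z)/2)$, $\theta=it/\sqrt\eta$ and $z=\eta\kappa(\theta)$. By (2.1), the transform of $\psi^\circ-\psi$ at $\theta$ is $\eta^2e_\eta(t)$, where

$$e_\eta(t)=m\,\frac{\Lambda(z)-z/2}{z\,(z+\eta\Lambda(z))}.$$

We have $z=-vt^2/2+O(\sqrt\eta|t|)$ and $\operatorname{Re}z\le-vt^2/2$. So for small $\eta$, every $t$ gives $|\operatorname{Im}z|\le1$ or $\operatorname{Re}z\le-1$. In either case $|\Lambda(z)|\lesssim|z|$ and $|\Lambda(z)-z/2|\lesssim|z|\wedge|z|^2$. Thus $|e_\eta(t)|\le C_X(1\wedge t^{-2})$.

By dominated convergence, $e_\eta$ converges in $L^2(\mathbb R)$ to the positive even function $4m\log\cosh(vt^2/4)/(vt^2)^2$. Its inverse Fourier transform is even, and so has positive norm on $(0,\infty)$. Rescaling gives the factor $\eta^4\eta^{-1/2}$. $\square$

## 4. Lower bounds

We construct pairs of models with $M_1\circ\kappa_1=M_2\circ\kappa_2$. In each pair $\kappa_2=g\circ\kappa_1$, and the following lemma separates the ruin probabilities.

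**Lemma 5.** *Let $g$ be analytic on $|q|\le r$, with $g(0)=0$, $|g'|\le2$ and $|\operatorname{Re}g''|\ge\beta>0$. Suppose that $|\kappa_1(is)|\le r$ and $\kappa_2(is)=g(\kappa_1(is))$ for $|s|\le s_0$. Then $\|\psi_1-\psi_2\|^2\ge m_1^2\beta^2s_0/(16\pi)$.*

**Proof.** We have $m_2=g'(0)m_1$. With $q=\kappa_1(is)$, formula (2.1) gives

$$|\mathcal L\psi_2(is)-\mathcal L\psi_1(is)|=m_1\left|\frac q{g(q)}\int_0^1(1-t)g''(tq)\,dt\right|\ge\frac{m_1\beta}4 .$$

Apply Plancherel's theorem. $\square$

Without diffusion there is an explicit pair, one member of which is observed at exactly equal gaps.

**Example 1 (Two compound Poisson models).** Let $N\ge8$ be an integer and $r=1-1/N$. Take $\sigma=0$, drifts $c_1=1$ and $c_2=1+1/N$, and Lévy measures on $\{k/N:k\ge1\}$ given by

$$\nu_1\{k/N\}=\frac{N(1-r^k)}{k2^k},\qquad\nu_2\{k/N\}=\frac{N(1-r^k)+1-2r^{k/2}\mathbf 1_{(k\text{ even})}}{k2^k}.$$

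Since $1\le N(1-r^k)\le k$, these masses lie in $[0,2^{1-k}]$. Both models belong to $\mathcal X_0$ and have claim intensity at most $2$.

Let $\tau=1$ with probability $p=(N-1)/(3N+1)$, and $\tau=1+1/N$ otherwise. Summing the logarithmic series with $y=e^{-\theta/N}$ gives

$$e^{\kappa_1(\theta)/N}=\frac N{N+1}\cdot\frac{1-ry/2}{y(1-y/2)},\qquad p+(1-p)e^{\kappa_1(\theta)/N}=\frac{2N}{3N+1}\cdot\frac{1-ry^2/4}{y(1-y/2)}=e^{\kappa_2(\theta)-\kappa_1(\theta)}.$$

Hence $X^{(1)}_\tau$ and $X^{(2)}_1$ have the same law.

Here $g(q)=q+\Lambda(q/N)$ with $\Lambda(z)=\log(p+(1-p)e^z)$ and $\Lambda''(0)=p(1-p)\ge1/5$. Lemma 5 applies on a disc of radius of order $N$, with $\beta\asymp N^{-2}$ and $s_0\asymp N$. Therefore $\|\psi_1-\psi_2\|^2\gtrsim N^{-3}$.

**Remark 1.** *No such example exists with diffusion.* Suppose that $M_1\circ\kappa_1=e^{\kappa_2}$, with $\sigma_1>0$ and gaps in $[1,2]$. Then all zeros of $M_1$ lie outside the range of $\kappa_1$, hence inside a parabola $\operatorname{Re}q\le-c'(\operatorname{Im}q)^2$. By Lemma 2(2), the number of zeros of modulus at most $r$ grows at most like $\sqrt r$. Hadamard's factorization shows that $e^{-t_0q}M_1(q)$ has order at most $1/2$ for some real $t_0$. This forces the gap to equal $t_0$ almost surely.

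For $\sigma>0$ we therefore need two nondegenerate gap laws with $M_1=M_2\circ g$, where the singularities of $g$ are hidden inside the parabola. Let $T_r$ be the set of points at distance at most $r$ from $(-\infty,0]$, and put

$$B_2(z)=\int_0^1e^{zt}t^2(1-t)^2dt=e^zp(z)+p(-z),\qquad p(z)=\frac2{z^3}-\frac{12}{z^4}+\frac{24}{z^5}.\tag{4.1}$$

**Lemma 6.** *For all small $\eta>0$ there are a positive integrable function $f$ on $(0,1)$ and an analytic function $h$ on $\mathbb C\setminus T_6$, real on $(6,\infty)$, such that*

$$B_1(z):=\int_0^1e^{zt}f(t)dt=e^{h(z)}B_2\big(z+\eta h(z)\big),\qquad z\notin T_6.\tag{4.2}$$

*Moreover, $h'(z)=\int(z-\zeta)^{-1}\omega(d\zeta)$ for $z\notin T_7$, where $\omega$ is a complex measure on $T_7$ and $\omega-\delta_{5i}-\delta_{-5i}$ has total variation $O(\eta)$.*

**Proof.** We correct $h_0(z)=\log(z-5i)+\log(z+5i)$ so that the right side of (4.2) becomes entire, and then check positivity.

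*Step 1: splitting.* We use the classical additive splitting by Cauchy integrals. Let $F$ be analytic on $W=\operatorname{int}T_9\setminus T_6$ with $|F(z)|\le|z|^{-3/4}$. For $6<r<9$ put

$$\mathcal C_rF(z)=\frac1{2\pi i}\int_{\partial T_r}\frac{F(\zeta)}{\zeta-z}d\zeta,$$

with $T_r$ to the left of the contour. By Cauchy's formula, $F=F^{\rm in}+F^{\rm out}$. Here $F^{\rm in}$ is analytic on $\operatorname{int}T_9$ and equals $\mathcal C_rF$ inside $T_r$, while $F^{\rm out}$ is analytic off $T_6$ and equals $-\mathcal C_rF$ outside $T_r$.

If $r\in\{7,8\}$ and $z$ is at distance at least $1/2$ from $\partial T_r$, then $|\mathcal C_rF(z)|\lesssim(1+|z|)^{-3/4}\log(2+|z|)$. Using $F^{\rm out}=-\mathcal C_7F$ off $T_{7.5}$ and $F^{\rm out}=F-\mathcal C_8F$ on $T_{7.5}\setminus T_6$, we get

$$|F^{\rm out}(z)|\lesssim|z|^{-1/2}\ \text{ off }T_6,\qquad|F^{\rm in}|\lesssim1\ \text{ on }T_7.\tag{4.3}$$

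*Step 2: the function $h$.* By Poisson's integral, $B_2(z)$ is a constant multiple of $e^{z/2}(iz/2)^{-5/2}J_{5/2}(iz/2)$. The zeros of the Bessel function $J_{5/2}$ are real, and the first positive one is $5.76\ldots$ (Abramowitz and Stegun (1964)). So $\ell=\log B_2$ is analytic on the convex set $T_{10}$. By (4.1), $|\ell'(z)|\lesssim(1+|z|)^{-1}$ and $|\ell''(z)|\lesssim(1+|z|)^{-2}$ there.

Consider the analytic functions $k$ on $\mathbb C\setminus T_6$ that are real on $(6,\infty)$ and satisfy $\sup|k|\le1$. For $h=h_0+k$, the imaginary part of $h$ is bounded and $|h(z)|\lesssim\log|z|$. Hence, for small $\eta$ and $z\in W$, we have $z+\eta h(z)\in T_{10}$ and $|\eta h(z)|\le|z|/2$. The function $F_k(z)=\ell(z+\eta h(z))-\ell(z)$ therefore satisfies on $W$

$$|F_k(z)|\lesssim\eta|z|^{-3/4},\qquad|F_k(z)-F_{\tilde k}(z)|\lesssim\eta|z|^{-1}\sup|k-\tilde k|.$$

By (4.3), $k\mapsto-F_k^{\rm out}$ is a contraction of this set of functions. Let $k$ be its fixed point and $h=h_0+k$. Then $|k(z)|\lesssim\eta|z|^{-1/2}$.

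By Cauchy's estimate, $|h'(z)|\lesssim|z|^{-1/2}$ on $\partial T_7$. Consequently

$$F_k'=\ell'(z+\eta h)-\ell'(z)+\eta h'\ell'(z+\eta h)=O(\eta|z|^{-3/2})\quad\text{on }\partial T_7.$$

Integration by parts gives $k'=\mathcal C_7(F_k')$ off $T_7$. This proves the representation of $h'$.

*Step 3: the support.* Let $B_1$ denote the right side of (4.2). Since $k+F_k=F_k^{\rm in}$, we have

$$B_1(z)=(z^2+25)B_2(z)\exp F_k^{\rm in}(z),\qquad z\in W.$$

So $B_1$ extends to an entire function. Its two expressions give $|B_1(z)|\lesssim(1+|z|)^3e^{(\operatorname{Re}z)_+}$. By the Paley–Wiener–Schwartz theorem, $B_1$ is the transform of a distribution $f$ supported on $[0,1]$. It is real because $B_1$ is real on $(6,\infty)$.

*Step 4: positivity.* For $\operatorname{Re}z\ge20$, (4.1) gives

$$e^{-z}B_1(z)=e^{(1+\eta)h}p(z+\eta h)+e^{-z}e^hp(-z-\eta h).$$

The first term equals $2z^{2\eta-1}+E_\eta(z)$, where $|E_\eta(z)|\lesssim|z|^{-5/4}$ uniformly in small $\eta$. Similarly $e^hp(-z-\eta h)=-2/z+O(|z|^{-3/2})$. By Laplace inversion, both are transforms of locally integrable functions on $(0,\infty)$, and the factor $e^{-z}$ shifts the second to $(1,\infty)$. By uniqueness of the transform, $f$ is a function and

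$$f(1-t)=\frac{2t^{-2\eta}}{\Gamma(1-2\eta)}+r_\eta(t),\qquad r_\eta(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=20}e^{zt}E_\eta(z)dz,\qquad0<t<1.$$

As $\eta\to0$, $E_\eta(z)\to(z^2+25)p(z)-2/z$. By dominated convergence, $r_\eta(t)\to-12\xi+25\xi^2$ uniformly on $[0,1]$, where $\xi=t(1-t)$. Since $t^{-2\eta}\ge1$ and $2-12\xi+25\xi^2\ge14/25$, we have $f>0$ for small $\eta$. $\square$

It remains to make both $\kappa_1$ and $g\circ\kappa_1$ Laplace exponents. Let $\mathcal A$ be the Banach algebra of complex measures $j$ on $[0,\infty)$ with norm $|j|_{\mathcal A}=\int e^x|j|(dx)$. We identify measures with their Laplace transforms. Put

$$\kappa_0(\theta)=\theta+v\theta^2/2,\qquad\rho=100(1+v/\eta).$$

**Lemma 7.** *Let $v\ge0$, $\eta>0$, $v+\eta\le1/4$ and $b\in(T_7-\rho)/\eta$. Then*

$$\left|\frac{\kappa_0'}{\kappa_0-b}\right|_{\mathcal A}\le8(v+\eta),\qquad\left|\frac1{\kappa_0-b}\right|_{\mathcal A}\le16(v+\eta),\qquad\left|\frac\theta{\kappa_0-b}\right|_{\mathcal A}\le24,$$

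*and the first two measures are absolutely continuous.*

**Proof.** A root $\theta_*=-\alpha+i\beta$ of $\kappa_0=b$ satisfies $\operatorname{Im}b=\beta(1-v\alpha)$ and $\alpha\ge-\operatorname{Re}b-v\beta^2/2$. If $v\alpha<1/2$, then $|\beta|\le14/\eta$, and so

$$\alpha\ge(\rho-7)/\eta-98v/\eta^2\ge93/\eta\ge|\beta|.$$

In all cases $\alpha\ge1/(2(v+\eta))\ge2$. Hence $|(\theta-\theta_*)^{-1}|_{\mathcal A}=1/(\alpha-1)\le2/\alpha$. The first function in the lemma is the sum of $(\theta-\theta_*)^{-1}$ over the one or two roots. The second is the first times $(1+v\theta)^{-1}$, which has norm at most $2$. This proves the assertions about these two functions.

If every root has $v\alpha\ge1/2$, then the first function has norm at most $8v$. The third is the first times $v^{-1}(1-(1+v\theta)^{-1})$, so it has norm at most $24$.

Otherwise, take a root with $v\alpha<1/2$. Since $|\beta|\le\alpha$, the factor $\theta/(\theta-\theta_*)$ has norm at most $4$. The remaining factor is $1$ if $v=0$. If $v>0$, it is $2/(v(\theta-\theta_{**}))$, where the other root satisfies $-v\operatorname{Re}\theta_{**}=2-v\alpha\ge3/2$. This factor has norm at most $3$. $\square$

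**Proposition 3.** *There is an absolute constant $\delta_0>0$ with the following property. For $0<\eta\le\delta_0$ and $0\le v\le\delta_0$, there are two models with $c=1$, $\sigma^2=v$ and $\int xe^x\nu(dx)\le1/48$, and two gap laws on $[1,1+\eta]$, such that*

$$M_1\circ\kappa_1=M_2\circ\kappa_2,\qquad\|\psi_1-\psi_2\|^2\gtrsim\frac{\eta^7}{(\eta+v)^4}.$$

**Proof.** Take $f$, $h$ and $\omega$ from Lemma 6. Put $\rho'=\rho+\eta h(\rho)$ and

$$M_1(q)=e^q\frac{B_1(\rho+\eta q)}{B_1(\rho)},\qquad M_2(q)=e^q\frac{B_2(\rho'+\eta q)}{B_2(\rho')},\qquad g(q)=q+h(\rho+\eta q)-h(\rho).$$

Then $M_1$ and $M_2$ are the transforms of the laws of $1+\eta t$, where $t\in(0,1)$ has density proportional to $e^{\rho t}f(t)$ and to $e^{\rho't}t^2(1-t)^2$, respectively. By (4.2),

$$M_1(q)=M_2(g(q))\quad\text{whenever }\rho+\eta q\notin T_7.\tag{4.4}$$

Let $\mathcal B$ be the set of nonnegative measures $j$ on $(0,\infty)$ with $|j|_{\mathcal A}\le1/48$. For $j\in\mathcal B$, let $\kappa^j$ be the exponent with drift $1$, variance parameter $v$ and Lévy measure $j(dx)/x$. Then

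$$\kappa^j=\kappa_0-\theta\bar j,\qquad(\kappa^j)'=\kappa_0'-j,$$

where $\bar j(\theta)=\int_0^1\mathcal Lj(t\theta)dt$. The linear map $j\mapsto\bar j$ has norm at most $1$ on $\mathcal A$.

For $b$ as in Lemma 7 we have $|\theta\bar j/(\kappa_0-b)|_{\mathcal A}\le1/2$. Hence $\kappa^j\ne b$ on the closed right half-plane, that is, $\rho+\eta\kappa^j$ avoids $T_7$. Moreover,

$$\frac{(\kappa^j)'}{\kappa^j-b}=\frac{\kappa_0'-j}{\kappa_0-b}\left(1-\frac{\theta\bar j}{\kappa_0-b}\right)^{-1}.$$

By Lemma 7 and the Neumann series, this is an absolutely continuous element of $\mathcal A$. Its norm, and its Lipschitz constant as a function of $j\in\mathcal B$, are $O(v+\eta)$ uniformly in $b$. The same then holds for

$$\Phi(j):=\int\frac{(\kappa^j)'}{\kappa^j-(\zeta-\rho)/\eta}\,\omega(d\zeta)=\frac d{d\theta}h(\rho+\eta\kappa^j).$$

The last expression is real for $\theta\ge0$. So $\Phi(j)$ is a real signed measure, with Jordan decomposition $\Phi(j)^+-\Phi(j)^-$.

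Fix any $j_0\in\mathcal B$ of norm at most $1/100$. For small $\delta_0$, the map $j\mapsto j_0+\Phi(j)^+$ is a contraction of $\mathcal B$. Let $j_1$ be its fixed point, and let $j_2=j_0+\Phi(j_1)^-$, which is also in $\mathcal B$. Put $\kappa_1=\kappa^{j_1}$ and $\kappa_2=\kappa^{j_2}$. Then

$$(g\circ\kappa_1)'=\kappa_0'-j_1+\Phi(j_1)=\kappa_0'-j_2=\kappa_2'.$$

Both $g\circ\kappa_1$ and $\kappa_2$ vanish at $0$, so they are equal. Now (4.4) gives $M_1\circ\kappa_1=M_2\circ\kappa_2$.

Finally, let $R=\rho/\eta=100(\eta+v)/\eta^2$. For $|q|\le R/10$, the representation of $h'$ gives $g'(q)=1+O(1/R)$ and

$$-R^2g''(q)=\sum_\pm\left(1+\frac qR\pm\frac{5i}\rho\right)^{-2}+O(\eta).$$

Since $\operatorname{Re}\,(1+z)^{-2}\ge0.7$ for $|z|\le0.15$, we have $\operatorname{Re}g''\le-R^{-2}$ on this disc. Also $|\kappa_1(is)|\le2|s|+vs^2/2\le R/10$ for $|s|\le1/\eta$. Lemma 5 gives $\|\psi_1-\psi_2\|^2\gtrsim\eta^{-1}R^{-4}$, as required. $\square$

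We can now prove the lower bound.

**Theorem 2.** *There is an absolute constant $L_0$ such that, if $L\ge L_0$, then for all $\eta,\sigma\in[0,1]$ and $n\ge1$,*

$$\mathcal R_n(\eta,\sigma)\gtrsim\varepsilon(\eta,\sigma).$$

*Consequently (1.1) holds, and the lower and upper limits of $\mathcal R_n(\eta,\sigma)$ as $n\to\infty$ are both of order $\varepsilon(\eta,\sigma)$, with constants depending only on $L$.*

**Proof.** Since $\mathcal R_n$ is nondecreasing in $\eta$, we may assume $0<\eta\le\delta_0$. Apply Proposition 3 with $v=\delta_0\sigma^2$, and multiply both processes by $\delta_0^{-1/2}$. The resulting models belong to $\mathcal X_\sigma$ if $L\ge L_0:=\delta_0^{-2}$, and they satisfy $\|\psi_1-\psi_2\|^2\gtrsim\varepsilon(\eta,\sigma)$.

In each model, draw the gaps independently from the corresponding gap law. Then $(Z_1,\dots,Z_n)$ has the same law in both. For any estimator, the sum of the two risks is therefore

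$$\mathbb E\big(\|\widehat\psi-\psi_1\|^2+\|\widehat\psi-\psi_2\|^2\big)\ge\tfrac12\|\psi_1-\psi_2\|^2.$$

Each risk is an average over gap vectors in $[1,1+\eta]^n$, and so is at most the supremum over them. The last assertion follows from Theorem 1. $\square$

**Remark 2.** *Let $\eta=\eta_n$ and $L\ge L_0$. Uniformly consistent estimation over $\mathcal X_\sigma$ is possible if and only if $\eta_n\to0$. For fixed $\sigma>0$, the rate $(\log n)^{-1/2}$ of Zhang and Yang (2014) can be attained uniformly if and only if $\eta_n=O((\log n)^{-1/14})$. By Example 1, their rate $n^{-1/4}$ can hold uniformly over the compound Poisson models in $\mathcal X_0$ with intensity at most $2$ only if $\eta_n=O(n^{-1/12})$.*

**Remark 3.** *The two models in Theorem 2 have the same drift and volatility, and their claims have exponential moments. Knowing $c$ and $\sigma$, or assuming light tails, therefore does not distinguish them. The sharpness in (1.1) concerns $\eta$ and $\sigma$. We do not claim that the term $(\log n)^{-1/2}$ is optimal, nor that (2.3) can be minimized efficiently.*

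## Appendix A. Useful results

*Jensen's bound.* If $F$ is analytic on $|z|\le2r$, $F(0)=1$ and $|F|\le e^B$, then $F$ has at most $B/\log2$ zeros in $|z|\le r$, counted with multiplicity.

*The Phragmén–Lindelöf principle.* Let $u$ be harmonic in the open first quadrant and continuous on its closure. If $u\le0$ on the boundary and $u(\theta)\le C(1+|\theta|)$, then $u\le0$.

*The Cauchy transform.* If $f$ is bounded on a disc $U$ of radius $R$, then $Tf(q)=\pi^{-1}\int_Uf(z)(q-z)^{-1}dA(z)$, where $dA$ is area measure, is continuous. It satisfies $\bar\partial Tf=f$ on $U$ in the sense of distributions, and $|Tf|\le4R\sup|f|$ on $U$.

*The Paley–Wiener–Schwartz theorem* (Hörmander (1990), Theorem 7.3.1). If $B$ is entire and $|B(z)|\le C(1+|z|)^Ne^{(\operatorname{Re}z)_+}$, then $B(z)=\langle f,e^{z\,\cdot}\rangle$ for a distribution $f$ supported on $[0,1]$.
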